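\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\HS}{HS}
\DeclareMathOperator{\MMD}{MMD}
\newcommand{\R}{\mathbb{R}}

\title{A Thresholding Proof of the Eigenspace Error Bound for
Reduced-Set Kernel Principal Components Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Kingravi,
Vela and Gray on how far the leading eigenspace of kernel PCA moves when
each sample is replaced by a nearby center. Both spectra are cut at the
midpoint of the original eigengap. Parseval's identity then reduces the
error bound to an inequality between real numbers, and the bound itself
shows that the cut retains the right number of eigenvectors. No eigenvalue
perturbation theorem, variational principle or contour integral is used.
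The proof gives a constant smaller by a factor $\sqrt2$, under weaker
hypotheses.
\end{abstract}

\section{Introduction}

Kernel principal component analysis (KPCA) becomes cheaper when nearby
samples are merged into a few weighted centers. Kingravi, Vela and Gray
\cite{KVG} merge samples at a scale set by the kernel bandwidth and a
parameter $\ell$. Their analysis culminates in a bound, in terms of $\ell$
and an eigengap, on the Hilbert--Schmidt distance between the leading
$D$-dimensional eigenprojections before and after merging
\cite[Theorem 5.4]{KVG}. This is the main theorem considered here. Its
proof estimates the change in the empirical operator, and leaves the
passage from operators to eigenspaces to a theorem of Zwald and Blanchard
\cite{ZB}.

Existing arguments for that passage fall into two classes. Those in the
first class begin by locating the perturbed eigenvalues. They include the
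resolvent expansion of \cite{ZB}, the Davis--Kahan theorem \cite{DK}
combined with Weyl's inequality, and the variant of Yu, Wang and Samworth
\cite{YWS}, whose Hilbert--Schmidt form uses the Hoffman--Wielandt
inequality \cite{HW}. Those in the second class are variational. The
simplest earlier proof known to the author is that of Vu and Lei
\cite[Lemma 4.2 and Corollary 4.1]{VL}; see also \cite{RW}. It proves a
curvature inequality for the PCA objective, and combines it with Ky Fan's
maximum principle and the Cauchy--Schwarz inequality. In both classes,
much of the work goes into using the fact that the selected eigenvalues
of the perturbed operator are its $D$ largest.

{\bf Approach.}
This paper selects the perturbed eigenvalues by a threshold, and counts
them afterwards. The threshold is the midpoint of the original gap. Every
original eigenvalue is at least half a gap away from every number on the
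other side of the threshold, so it does not matter where the perturbed
eigenvalues lie. The two thresholded projections are therefore close, and
close projections have the same rank.

{\bf Contribution.}
The result is a proof of the main theorem in a few lines, starting from the
spectral theorem for symmetric matrices. Its ingredients are classical,
and the contribution is their arrangement. Expansion in two eigenbases
goes back at least to \cite{HW}, and underlies the Hilbert--Schmidt
estimate for Lipschitz functions of operators \cite{Kit}. Inequality
\eqref{eq:cut} below is an instance of the symmetric $\sin\Theta$ theorem
\cite{DK}, and the fact about ranks is standard \cite[Chapter I]{Kato}.
Selecting from both spectra by one interval appears in \cite{vL,RCY}. As
noted in \cite[Section 3]{YWS}, those formulations require the two
eigenvalue counts to agree. With the cut at the midpoint, the agreement
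becomes a consequence of the estimate. None of these results is assumed
below.

{\bf Organization.}
Sections \ref{sec:kpca} and \ref{sec:shadow} fix the notation and state
the theorem of \cite{KVG}. Section \ref{sec:bounds} proves it. Section
\ref{sec:further}, on which the proof does not depend, compares it with
earlier proofs and gives further bounds.

\section{KPCA and Spectral Projections}\label{sec:kpca}

This section recalls the empirical operator of KPCA and the one identity
needed to study it. Let $k$ be a positive-definite kernel on $\R^d$ of the
form
\[
 k(x,y)=\varphi\left(\frac{\|x-y\|^p}{\sigma^p}\right),
 \qquad \kappa:=\varphi(0)>0,
\]
with $p,\sigma>0$ and $\varphi$ nonincreasing, as for the Gaussian and
Laplacian kernels.\footnote{Monotonicity is used tacitly in \cite{KVG},
and some such assumption is necessary. For $k(x,y)=\cos(x-y)$ on $\R$ with
$\sigma=p=1$ and $\ell=1/(2\pi)$, the right side of \eqref{eq:target}
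vanishes, while two close, distinct samples make the left side positive
for $D=1$.}
In its reproducing kernel Hilbert space, the functions $k_x:=k(x,\cdot)$
satisfy $\langle k_x,k_y\rangle=k(x,y)$ and $\|k_x\|^2=\kappa$. Write
$u\otimes u:=\langle\cdot,u\rangle u$. Given samples $x_1,\dots,x_n$,
KPCA diagonalizes
\[
 K_n:=\frac1n\sum_{t=1}^n k_{x_t}\otimes k_{x_t}.
\]

Let $A$ and $B$ be symmetric operators on a finite-dimensional Euclidean
space, with orthonormal eigenbases $Ae_i=\lambda_ie_i$ and
$Bf_j=\mu_jf_j$. Eigenvalues are always listed in nonincreasing order, and
$P^D(A)$ is the orthogonal projection onto the span of $e_1,\dots,e_D$.
For any function $g:\R\to\R$, define $g(A)e_i:=g(\lambda_i)e_i$, and
likewise $g(B)$. Then
\[
 \langle e_i,(g(A)-g(B))f_j\rangle
   =(g(\lambda_i)-g(\mu_j))\langle e_i,f_j\rangle ,
\]
so Parseval's identity gives
\begin{equation}\label{eq:parseval}
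 \|g(A)-g(B)\|_{\HS}^2
   =\sum_{i,j}\bigl(g(\lambda_i)-g(\mu_j)\bigr)^2\langle e_i,f_j\rangle^2 .
\end{equation}

\section{The Reduced Set Operator}\label{sec:shadow}

This section describes the approximation and the statement to be proved.
Fix $\ell>0$. The shadow procedure of \cite{KVG} makes the first
unassigned sample a center, assigns to it all unassigned samples at
distance less than $\sigma/\ell$, and repeats. Let $c_{\alpha(t)}$ be the
center of $x_t$, so that $\|x_t-c_{\alpha(t)}\|<\sigma/\ell$. The reduced
set operator and the largest residual are
\[
 \bar K_n:=\frac1n\sum_{t=1}^n k_{c_{\alpha(t)}}\otimes k_{c_{\alpha(t)}},
 \qquad
 \eta:=\max_t\|k_{x_t}-k_{c_{\alpha(t)}}\| .
\]
The number $\eta$ is written $\|\epsilon'\|_{\mathcal H}$ in \cite{KVG}.

Let $V$ be the span of the $k_{x_t}$, and let $N=\dim V$. Both operators
preserve $V$ and vanish on $V^\perp$, so all computations take place in
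$V$. From now on $(\lambda_i,e_i)$ and $(\mu_j,f_j)$ are the eigenpairs of
$K_n$ and $\bar K_n$ on $V$, with $\lambda_i=\mu_i=0$ for $i>N$, and
\[
 \delta_D:=\tfrac12(\lambda_D-\lambda_{D+1}).
\]
Theorem 5.4 of \cite{KVG} assumes that the nonzero $\lambda_i$ are simple,
that $\lambda_D>0$, and that $2\sqrt\kappa\,\eta<\delta_D/2$. It concludes
that
\begin{equation}\label{eq:target}
 \|P^D(K_n)-P^D(\bar K_n)\|_{\HS}
 \le\frac{2\sqrt{2\kappa\,(\kappa-\varphi(\ell^{-p}))}}{\delta_D}.
\end{equation}

\section{Analysis of Eigenspace Error}\label{sec:bounds}

This section bounds the residual, the operator error and the eigenspace
error, in that order. The first two bounds are direct computations, and
correspond to Theorems 5.1 and 5.3 of \cite{KVG}.

\begin{theorem}\label{thm:op}
\textbf{(Residual and Operator Bounds)}
With the notation above,
\[
 \eta\le\sqrt{2(\kappa-\varphi(\ell^{-p}))}
 \qquad\text{and}\qquad
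 \|K_n-\bar K_n\|_{\HS}\le\sqrt{2\kappa}\,\eta .
\]
\end{theorem}

\begin{proof}
Let $u=k_{x_t}$, $v=k_{c_{\alpha(t)}}$ and $r=\langle u,v\rangle$, so that
$\varphi(\ell^{-p})\le r\le\kappa$. Then
\[
 \|u-v\|^2=2(\kappa-r),\qquad
 \|u\otimes u-v\otimes v\|_{\HS}^2=2(\kappa^2-r^2)\le2\kappa\|u-v\|^2 .
\]
The first formula bounds $\eta$. The second bounds the operator error, by
the triangle inequality for the average over $t$.
\end{proof}

The next theorem is the main result. Its hypothesis follows from
$2\sqrt\kappa\,\eta<\delta_D/2$, and its conclusion is \eqref{eq:target}
with the right side divided by $\sqrt2$.

\begin{theorem}\label{thm:main}
\textbf{(Eigenspace Bound)}
Suppose that $\sqrt{2\kappa}\,\eta<\delta_D$. Then $\mu_D>\mu_{D+1}$, so
$P^D(\bar K_n)$ is uniquely defined, and
\[
 \|P^D(K_n)-P^D(\bar K_n)\|_{\HS}
 \le\frac{\sqrt{2\kappa}\,\eta}{\delta_D}
 \le\frac{2\sqrt{\kappa\,(\kappa-\varphi(\ell^{-p}))}}{\delta_D}.
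\]
\end{theorem}

\begin{proof}
Let $\tau=\frac12(\lambda_D+\lambda_{D+1})$, and let $\chi$ be the
indicator function of $(\tau,\infty)$. Every $\lambda_i$ is at distance at
least $\delta_D$ from $\tau$, so
\begin{equation}\label{eq:scalar}
 \delta_D\,|\chi(\lambda_i)-\chi(\mu)|\le|\lambda_i-\mu|
 \qquad\text{for every real }\mu .
\end{equation}
Compare \eqref{eq:parseval} for $g=\chi$ and for $g(s)=s$ term by term.
With Theorem \ref{thm:op}, this gives
\begin{equation}\label{eq:cut}
 \|\chi(K_n)-\chi(\bar K_n)\|_{\HS}
 \le\frac{\|K_n-\bar K_n\|_{\HS}}{\delta_D}
 \le\frac{\sqrt{2\kappa}\,\eta}{\delta_D}<1 .
\end{equation}
If the projections $\chi(K_n)$ and $\chi(\bar K_n)$ had different ranks,
the range of one would meet the kernel of the other in a unit vector, and
their distance would be at least $1$. Since $\chi(K_n)=P^D(K_n)$, both
have rank $D$. Hence $\mu_D>\tau\ge\mu_{D+1}$ and
$\chi(\bar K_n)=P^D(\bar K_n)$. The claim is now \eqref{eq:cut} together
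with the bound on $\eta$.
\end{proof}

\section{Comparisons and Further Bounds}\label{sec:further}

This section sets the proof beside its predecessors, removes the smallness
hypothesis from \eqref{eq:target}, and accounts for the other bounds in
\cite{KVG}.

\paragraph{Comparison with earlier proofs.}
Each route starts from an operator estimate such as Theorem \ref{thm:op}.
Table \ref{tab} lists what it needs after that. There, the balance
identity is
\begin{equation}\label{eq:balance}
 \tfrac12\|P-Q\|_{\HS}^2=\|P(I-Q)\|_{\HS}^2=\|(I-P)Q\|_{\HS}^2
\end{equation}
for orthogonal projections of equal rank $D$. It holds because all three
terms equal $D-\operatorname{tr}PQ$.

\begin{table}[ht]
\centering\small
\caption{Steps from the operator bound to the eigenspace bound.\label{tab}}
\medskip
\begin{tabular}{l|p{0.6\textwidth}}
Proof & Ingredients\\ \hline
Resolvent \cite{ZB}
 & eigenvalue localization, contour integral, Neumann series\\
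$\sin\Theta$ \cite{DK,YWS}
 & Weyl or Hoffman--Wielandt inequality, Sylvester equation estimate,
   balance identity\\
Variational \cite{VL,RW}
 & balance identity, curvature lemma, Ky Fan's principle,
   Cauchy--Schwarz\\
Theorem \ref{thm:main}
 & termwise comparison in Parseval's identity, dimension count
\end{tabular}
\end{table}

Relative to the $\sin\Theta$ route, the present proof keeps only the
entrywise estimate, and a dimension count replaces the eigenvalue
perturbation theorem. It uses none of the four steps of the variational
route. It also shows that $P^D(\bar K_n)$ is unique, which on that route
takes a separate argument. The variational proof does have the advantage
of needing no smallness hypothesis.

\paragraph{Large perturbations and all dimensions at once.}
If \eqref{eq:balance} is added to the thresholding argument, then
\eqref{eq:target} follows whenever $\delta_D>0$. In fact the original
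constant bounds the errors for all $D$ together.

\begin{theorem}\label{thm:all}
For any choice of the ordered eigenbases, and with no condition on $\eta$,
\[
 \sum_{D=1}^N\delta_D^2\,\|P^D(K_n)-P^D(\bar K_n)\|_{\HS}^2
 \le2\|K_n-\bar K_n\|_{\HS}^2
 \le8\kappa\,(\kappa-\varphi(\ell^{-p})).
\]
\end{theorem}

\begin{proof}
Put $s_{ij}=\langle e_i,f_j\rangle^2$. For each $D$ with $\delta_D>0$, let
$\tau_D$ be the midpoint of $[\lambda_{D+1},\lambda_D]$, and let $S_D$ be
the set of pairs $(i,j)$ for which exactly one of $\lambda_i,\mu_j$
exceeds $\tau_D$. If $\mu_D\le\tau_D$, then $S_D$ contains all pairs with
$i\le D<j$. Otherwise it contains all pairs with $j\le D<i$. The sums of
$s_{ij}$ over these two blocks are the last two terms of
\eqref{eq:balance} for $P=P^D(K_n)$ and $Q=P^D(\bar K_n)$. In either case,
\[
 \|P^D(K_n)-P^D(\bar K_n)\|_{\HS}^2\le2\sum_{(i,j)\in S_D}s_{ij}.
\]
If $(i,j)\in S_D$, the closed interval between $\lambda_i$ and $\mu_j$
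contains half of $[\lambda_{D+1},\lambda_D]$. These gaps have disjoint
interiors, so
\[
 \sum_{D:\,(i,j)\in S_D}\delta_D^2
 \le\Bigl(\sum_{D:\,(i,j)\in S_D}\delta_D\Bigr)^2\le(\lambda_i-\mu_j)^2 .
\]
Multiply by $2s_{ij}$, sum over $i,j$, and apply \eqref{eq:parseval} and
Theorem \ref{thm:op}.
\end{proof}

\paragraph{The remaining bounds of \cite{KVG}.}
These are included for completeness, and no simplification is claimed for
them. The maximum mean discrepancy satisfies
$\MMD=\|\frac1n\sum_t(k_{x_t}-k_{c_{\alpha(t)}})\|\le\eta$, which gives
their Theorem 5.1.

Their Theorem 5.3 has the factor $2\kappa$ where Theorem \ref{thm:op} has
$\sqrt{2\kappa}$. It therefore follows when $\kappa\ge\frac12$, which
includes the usual normalization $\kappa=1$. For smaller $\kappa$ the
printed factor must be corrected, because $\sqrt{2\kappa}$ is optimal. To
see this, take $\kappa$ times a Gaussian kernel, and let the data be a
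point $c$ followed by $n-1$ copies of a point $x$ with
$0<\|x-c\|<\sigma/\ell$. As $n\to\infty$ and $\|x-c\|\to\sigma/\ell$,
\[
 \frac{\|K_n-\bar K_n\|_{\HS}}{\sqrt{2(\kappa-\varphi(\ell^{-p}))}}
 \longrightarrow\sqrt{\kappa+\varphi(\ell^{-p})},
\]
and the limit tends to $\sqrt{2\kappa}$ as $\ell\to\infty$.

Their Theorem 5.2 concerns kernels with
$(k(a,b)-k(c,d))^2\le C(\|a-c\|^2+\|b-d\|^2)$ on the samples (the first
norm is misprinted there). Let $A$ and $B$ be the Gram matrices of
$(x_t)$ and $(c_{\alpha(t)})$, divided by $n$. Their eigenvalues are again
$\lambda_i$ and $\mu_j$. The squared inner products $s_{ij}$ of their
eigenvectors have row and column sums $1$, so the classical summation by
parts gives
\begin{align*}
 \sum_{i,j}\lambda_i\mu_js_{ij}
 &=\sum_{q,r}(\lambda_q-\lambda_{q+1})(\mu_r-\mu_{r+1})
     \sum_{i\le q,\,j\le r}s_{ij}\\
 &\le\sum_{q,r}(\lambda_q-\lambda_{q+1})(\mu_r-\mu_{r+1})\min(q,r)
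  =\sum_i\lambda_i\mu_i .
\end{align*}
With \eqref{eq:parseval}, this yields the inequality of \cite{HW} and
hence their bound:
\[
 \sum_i(\lambda_i-\mu_i)^2\le\|A-B\|_{\HS}^2\le2C(\sigma/\ell)^2 .
\]

\section{Conclusion}

This paper derived the eigenspace bound for reduced set KPCA from
Parseval's identity, the scalar inequality \eqref{eq:scalar} and a
dimension count. Cutting both spectra at the midpoint of the original gap
makes it unnecessary to locate the perturbed eigenvalues beforehand. The
proof improves the constant, weakens the smallness hypothesis, and does
not require simple eigenvalues.

\end{document}
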